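# A linear smoothness threshold for the re-weighting algorithm for interval-valued M-estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

M-estimates of location for interval-valued data under the $d_\theta$ metric are computed by iteratively re-weighted least squares. If the weight function is continuous and non-increasing, the iterates are known to approach the set of stationary points of the objective. For such weight functions, this paper determines, up to an asymptotic factor of two, how many derivatives of the loss guarantee convergence for every sample of $n$ intervals.

For all $k\ge2$ and $n\ge k+15$, a redescending loss of class $C^k$ and a sample of $n$ intervals are constructed for which the algorithm, started at or near the Aumann mean, does not converge. Conversely, it converges whenever the loss is of class $C^{2n-1}$ and the first update is defined. Both results also hold for the mean shift algorithm in the plane.

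*Keywords:* interval-valued data, M-estimator, iteratively re-weighted least squares, mean shift, convergence

## 1. Introduction and motivation

The Aumann mean of an interval-valued dataset can be spoiled by a single outlier. Sinova [1] proposed M-estimators as a robust replacement. Adapting the work of Kim and Scott [2], she expressed them as weighted means of the observations and computed them by updating the weights repeatedly.

Suppose that the weight function is continuous and non-increasing. Kim and Scott proved that the iterates approach the stationary set, and that they converge if the objective is strictly convex (assumption R3 in [1]). This assumption excludes redescending losses, although one of them, Hampel's, performed best in most of the simulations in [1]. It is therefore natural to ask whether R3 can be dropped. In one situation it can.

**Example 1.1.** Let all the observed intervals have the same spread, so that the data are essentially real-valued. The cluster points of the iterates form a segment of fixed points (see Lemma 2.2). If this segment had positive length, some iterate would fall inside it and stay there. Hence the algorithm converges, with neither convexity nor further smoothness.

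It will be shown that for general intervals no fixed number of derivatives can replace R3. The number needed grows linearly with the sample size.

The same iteration is known in pattern recognition as mean shift. Comaniciu and Meer [3] stated that it converges for kernels with a convex decreasing profile, but their proof contains an error [4]. Convergence was later proved in dimension one [5], for analytic kernels [6], and for subanalytic kernels with Lipschitz gradient [7]. The last result covers Hampel's loss and is the closest to the present work. The general question is described as open in [8].

Smooth functions with non-convergent descent trajectories are well known (see [9], and [10] for discrete iterates). They do not settle the matter, because here the objective has to be a finite sum of translates of one radial function.

Section 2 fixes the notation and collects the known properties of the algorithm. Section 3 states the counterexample and the convergence theorem. Section 4 contains some concluding remarks, and all proofs are given in the Appendix.

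## 2. Preliminary tools and supporting results

### 2.1. Interval-valued data and loss functions

Fix $\theta>0$. The space of nonempty compact intervals is endowed with the metric
$$d_\theta(K,K')=\sqrt{(\operatorname{mid}K-\operatorname{mid}K')^2+\theta\,(\operatorname{spr}K-\operatorname{spr}K')^2},$$
where mid and spr denote the center and the radius. The map $K\mapsto(\operatorname{mid}K,\sqrt\theta\,\operatorname{spr}K)$ is an isometry onto the closed upper half-plane, and it preserves weighted means. A sample will thus be regarded as a family of $n$ points $a_i\in\mathbb R^2$. Write $q_i(x)=|x-a_i|^2$.

**Definition 2.1.** For $k\ge1$, the class $\mathcal L^k$ consists of the losses $\rho(r)=f(r^2)$ such that $f\in C^1[0,\infty)\cap C^k(0,\infty)$ is concave and non-decreasing, $f(0)=0$ and $f'(0)>0$.

These losses satisfy assumptions R1 and R2 in [1]. Their weight function $\phi(r)=\rho'(r)/r=2f'(r^2)$ is continuous and non-increasing.

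### 2.2. The re-weighting algorithm

Put $J=\sum_if(q_i)$ and $W=2\sum_if'(q_i)$. The M-estimates are the minimizers of $J$. The algorithm in [1] starts at a weighted mean $x_1$ of the sample, uniform weights giving the Aumann mean, and iterates
$$x_{j+1}=\frac{\sum_i\phi(|x_j-a_i|)\,a_i}{\sum_i\phi(|x_j-a_i|)}=x_j-\frac{\nabla J(x_j)}{W(x_j)}.\tag{1}$$
Given a tolerance $\varepsilon>0$, it stops as soon as the relative decrease $(J(x_j)-J(x_{j+1}))/J(x_j)$ is smaller than $\varepsilon$. The infinite sequence $(x_j)$ will be called the *orbit* of $x_1$.

The following facts are standard [2, 7, 9].

**Lemma 2.2.** *Let $\rho\in\mathcal L^1$ and $W(x_1)>0$.*

*(i) The orbit is well defined, $J(x_j)$ decreases to a limit $J_\infty$, and $|x_{j+1}-x_j|\to0$. The set $\Omega$ of cluster points is compact and connected, and $J=J_\infty$ and $\nabla J=0$ on $\Omega$.*

*(ii) If $|\nabla J|\ge c\,|J-J_\infty|^\beta$ near some point of $\Omega$, with $c>0$ and $0<\beta<1$, then the orbit converges.*

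By Łojasiewicz's inequality [11], the hypothesis of (ii) holds if $J$ is real analytic near some point of $\Omega$.

## 3. Smoothness of the loss and convergence of the algorithm

### 3.1. Non-convergent examples of any finite smoothness

**Theorem 3.1.** *Let $k\ge2$ and $n\ge k+15$. There exist a loss $\rho\in\mathcal L^k$, quadratic near $0$ and constant for large arguments, and $n$ distinct nondegenerate intervals with the following property. For all initial weights in a neighborhood of the uniform ones, the orbit (1) is well defined and does not converge. Moreover, the interval returned with tolerance $\varepsilon$ has no limit as $\varepsilon\to0$.*

The construction starts with a loss whose objective is constant on a disc. Small, rapidly oscillating corrections are then added to the loss. Each correction creates a narrow winding valley, which carries the orbit along an arc in the direction opposite to the previous one. The idea of obtaining a large-scale effect from successive small corrugations goes back to Nash [12].

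**Remark 3.1.** Iteration (1) is mean shift for the kernel proportional to $\sup f-f(|x|^2)$. In Theorem 3.1 this kernel is of class $C^k$, has compact support and has a convex non-increasing profile. These properties therefore do not ensure the convergence of mean shift in the plane.

### 3.2. A convergence result of the same order

The sample size in Theorem 3.1 has to grow linearly with $k$.

**Theorem 3.2.** *Suppose that the sample takes at most $n$ distinct values and that $\rho\in\mathcal L^{2n-1}$. Then every orbit with $W(x_1)>0$ converges to a stationary point of $J$.*

No analyticity or Łojasiewicz inequality is assumed. The proof uses a linear differential system of the kind attached to the abelian relations of a planar web (see Hénaut [13]). Here that system is only known to hold on the cluster set.

Let $\kappa(n)$ be the least $k$ such that every orbit with $W(x_1)>0$ converges, for all $\rho\in\mathcal L^k$ and all samples of $n$ intervals. The two theorems give the following bounds.

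**Corollary 3.3.** *For every $\theta>0$ and $n\ge17$,*
$$n-14\le\kappa(n)\le2n-1.$$

By Example 1.1, the corresponding number for real-valued data is $1$ for every $n$.

## 4. Concluding remarks

Allowing the spreads to vary changes the smoothness that guarantees convergence from one derivative to a number proportional to the sample size. A guarantee for all sample sizes therefore needs more than finitely many derivatives of the loss, for instance convexity or the subanalytic structure used in [7].

The losses in Theorem 3.1 are specially constructed, and the result does not affect those of Huber and Hampel. The cluster points in the example are stationary, but they are not claimed to be global minimizers. The exact asymptotic behavior of $\kappa(n)/n$ is left open.

## Appendix A: Proofs

### Proof of Lemma 2.2

Concavity of $f$ gives $J(y)\le J(x)+\langle\nabla J(x),y-x\rangle+\frac12W(x)|y-x|^2$. Hence
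$$J(x_j)-J(x_{j+1})\ge\tfrac12W(x_j)|x_{j+1}-x_j|^2=\tfrac12|\nabla J(x_j)|\,|x_{j+1}-x_j|.$$
The function $W$ vanishes exactly where $J=n\sup f$. It is therefore bounded away from $0$ on the part of the convex hull of the sample where $J\le J(x_1)$. So the orbit is well defined, and its steps and gradients tend to $0$. A bounded sequence whose steps tend to $0$ has a connected cluster set. This proves (i).

For (ii), let $e_j=J(x_j)-J_\infty$. If some $e_j$ vanishes, the orbit is eventually constant. Otherwise, while $x_j$ is in the given neighborhood,
$$e_j^{1-\beta}-e_{j+1}^{1-\beta}\ge(1-\beta)e_j^{-\beta}(e_j-e_{j+1})\ge\tfrac12c(1-\beta)|x_{j+1}-x_j|.$$
Summing from a late iterate close to the given point shows that the orbit stays in the neighborhood and has finite length. ∎

### Proof of Theorem 3.1

Iteration (1) commutes with translations. The sample can thus be built anywhere in the plane and then moved into the open upper half-plane. Put $m=k+8$, and let $N$ be the odd number in $\{m+4,m+5\}$. Then $13\le N\le n-2$.

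**Step 1. An objective that is constant on a disc.** Let $e_0,\dots,e_{N-1}$ be the unit vectors of a regular $N$-gon. Since $N$ is odd, no two are parallel.

Choose $a_i=R_ie_i$, with distinct $R_i>0$, so that no nonzero polynomial of degree at most three vanishes at all the $a_i$. This can be done one point at a time. A nonzero polynomial vanishing at the points already chosen vanishes identically on at most three of the lines $\mathbb Re_i$. So the next point can be put on an unused line, off its zero set. Each choice lowers the dimension of the space of such polynomials, so ten choices suffice.

It follows by duality that the cubes of the linear forms $\ell_i(w,x)=w-2\langle a_i,x\rangle$ span the cubic forms on $\mathbb R^3$. With $\alpha=\sum_iR_i^{-1}$,
$$\sum_i\frac{\ell_i}{R_i}=\alpha w,\qquad\sum_i\frac{\ell_i^2}{R_i^2}=2N|x|^2+w\,\ell(w,x)$$
for some linear form $\ell$. Choose $\beta_i$ with $\sum_i\beta_i\ell_i^3=\frac{\alpha}{2N}|x|^2\ell$. For $w=|x|^2$ one has $\ell_i=q_i(x)-R_i^2$ and
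$$\sum_i\Big(\frac{\ell_i}{R_i}-\frac{\alpha\,\ell_i^2}{2NR_i^2}+\beta_i\ell_i^3\Big)=0.$$

For small $|u|$, prescribe
$$f_*'(R_i^2+u)=\frac1{R_i}-\frac{\alpha u}{NR_i^2}+3\beta_iu^2 .$$
These germs have negative slopes, and their values at $u=0$ decrease as $R_i$ increases. They extend to a smooth non-increasing function on $[0,\infty)$ that is constant near $0$ and vanishes for large arguments. Set $f_*(0)=0$. Then $\sum_if_*(q_i)$ is constant near the origin, and $f_*'>0>f_*''$ on disjoint compact intervals $Q_i$ around the numbers $|a_i|^2$.

**Step 2. Coordinates and perturbations.** Let $s=|x-a_0|-|a_0|$. Let $t$ be the signed arc length along the circle $s=0$, measured from the origin to the radial projection of $x$. Dilate the configuration by a large factor, rescaling $f_*$ and the $Q_i$ with it. On the disc $B=\{|x|\le10\}$ the following then hold:

- $\sum_if_*(q_i)$ is constant, and $q_i(B)\subset\operatorname{int}Q_i$;
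- $(t,s)$ are smooth coordinates, and the box $[-4,4]\times[-1,1]$ lies in $\{|x|\le5\}$;
- for $i\ge1$, $\partial_tq_i\neq0$, and the ratios $\gamma_i=\partial_sq_i/\partial_tq_i$ are pairwise distinct.

In these coordinates let $S=[-2,2]\times[0,1]$. Fix a closed disc $\Delta$ inside $(-\frac32,-\frac12)\times(0,1)$. Add $n-N\ge2$ distinct points to the sample so that its mean becomes the center of $\Delta$. Take them so far away that their weights vanish throughout $B$.

The loss will be given by $f=f_*+h$, with $h$ supported in $\bigcup_iQ_i$. On $B$,
$$J=\text{constant}+F,\qquad F=\sum_{i<N}h(q_i).$$
Fix $\varepsilon_0,W_0>0$ such that, whenever $\|h\|_{C^2}<\varepsilon_0$, the function $f$ is concave and non-decreasing, and
$$W\ge W_0,\qquad|\nabla F|\le W_0,\qquad\|D^2F\|\le W_0/10\qquad\text{on }B.$$

Join consecutive iterates by segments, and call the resulting polygon the *path*. A step from a non-critical $x_j\in S$ stays in $B$, and $|\nabla F(x)-\nabla F(x_j)|\le|\nabla F(x_j)|/10$ along it. So the step meets no critical point, and its direction is everywhere within $6^\circ$ of $-\nabla F$. In particular, $F$ decreases along it. The length element is $(1+s/|a_0|)^2dt^2+ds^2$, and $\arctan\frac12+6^\circ<45^\circ$. Consequently, along the path in $S$,
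$$|\partial_sF|>2|\partial_tF|\quad\Longrightarrow\quad|dt|\le|ds|\ \text{ and }\ \operatorname{sign}ds=-\operatorname{sign}\partial_sF.\tag{2}$$

Say that $h$ is *of type $\pm$* if it is $C^\infty$, is supported in $\bigcup_iQ_i$, satisfies $\|h\|_{C^2}<\varepsilon_0$, and has these two properties:

- on $S$, $F=s^mE(t,s)$ with $E$ smooth and $E(t,0)>0$;
- every orbit starting in $\Delta$ stays in $\operatorname{int}S$ and converges to a point $(t,0)$ with $\frac12<\pm t<\frac32$.

There is an $h_1$ of type $-$. Indeed, take $h_1$ supported in $Q_0$ so that $F$ is a small positive multiple of $s^m$ on $B$. Along its orbits $t$ is constant and $s$ decreases to $0$.

**Lemma A.1.** *Every $h$ of one type is a limit in $C^k$ of functions of the opposite type.*

**Step 3. The lemma implies the theorem.** Suppose that $h_r$ is of type $(-1)^r$, and consider its orbit from some $x_1\in\Delta$. Choose $j\ge r$ such that $(-1)^rt>\frac12$ at all iterates from the $j$th on. All the relative decreases are positive, since the orbit never reaches its limit, and they tend to $0$. Choose a tolerance below $1/r$ and below the first $j$ relative decreases. Then choose a later index at which the relative decrease is below this tolerance.

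Up to one step after that index, only finitely many strict inequalities are involved, including those expressing that the iterates lie in $\operatorname{int}S$. They persist under small changes of $x_1$ and small $C^k$ changes of $h_r$. By compactness of $\Delta$, there is thus a closed $C^k$ ball around $h_r$ with the following property. For each $h$ in the ball and each $x_1\in\Delta$, some tolerance below $1/r$ makes the algorithm stop after at least $r$ steps, without leaving $S$, at a point with $(-1)^rt>\frac12$.

By Lemma A.1 these balls can be chosen nested, with radii tending to $0$, and inside $\{\|h\|_{C^2}<\varepsilon_0\}$. Their common element gives the required loss. Initial weights close to the uniform ones give $x_1\in\Delta$. ∎

### Proof of Lemma A.1

The setting is unchanged by $t\mapsto-t$, so assume that $h$ is of type $-$. Since $E(t,0)>0$, there is $s_1\in(0,\frac1{10}]$ such that
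$$\partial_sF>2|\partial_tF|\qquad\text{for }|t|\le2,\ 0<s\le s_1.\tag{3}$$

**Step 1. A model valley.** For small $\mu,\eta>0$ define
$$P(t,\sigma)=e^{-\mu t}\int_0^\sigma u^{m-1}\big[(u-1)^2+\eta(t-1)\big]\,du=\sum_{l=m}^{m+2}p_l(t)\sigma^l.$$
For $t<1$ there is a barrier near $\sigma=1$, and for $t>1$ there is none.

If $\mu$ is small and $\eta\le\mu$, there is a smooth positive function $c(t,\tau)$, for $|t|\le4$ and $1$-periodic in $\tau$, such that
$$C_l=p_l(t)\int_0^1c(t,\tau)^l\,d\tau\quad\text{does not depend on }t\qquad(l=m,m+1,m+2).\tag{4}$$
To see this, put $c_0(\tau)=2+\cos2\pi\tau$ and $c_z=c_0+\sum_{j=m}^{m+2}z_jc_0^{j-1}$. The Jacobian of $z\mapsto(\int c_z^l)_l$ at $0$ has entries $l\int c_0^{l-1}c_0^{j-1}$. Up to row factors this is the Gram matrix of three independent functions, so it is invertible. Each $p_l(t)$ is uniformly close to a nonzero constant. The inverse function theorem therefore gives (4).

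Fix such a $\mu$. For $\eta=0$, $P(t,1)$ is a positive multiple of $e^{-\mu t}$. One can therefore fix $\zeta\in(0,\frac12)$ and $0<\eta\le\min(\mu,\zeta^2/4)$ so that, on the *band* $\{|t|\le2,\ |\sigma-1|\le\zeta\}$,
$$\partial_tP<0,\qquad\text{and}\qquad P(t',\sigma')>P(t,\sigma)\ \text{ whenever }t'\le t-\tfrac14.\tag{5}$$
Within $\{|t|\le2,\ \sigma>0\}$, put
$$\mathcal D=\{|\sigma-1|\ge\zeta\}\cup\{t\ge1.1\},\qquad\mathcal U=\{\sigma=1,\ t\le0.9\}.$$
The quantity $(\sigma-1)^2+\eta(t-1)$ is positive on $\mathcal D$ and negative on $\mathcal U$. On both sets its absolute value is at least a positive constant times $1+\sigma^2$.

Let $\lambda>0$ be small, and set
$$\delta=\lambda^3,\qquad\sigma=c(t,t/\lambda)\,s/\delta,\qquad G(t,s)=\delta^{m-1}P(t,\sigma).$$
All implied constants below are independent of $\lambda$. For $|t|\le2$,
$$G=\Pi(s)+\sum_lb_l(t)s^l,\qquad\Pi(s)=\sum_{l=m}^{m+2}C_l\delta^{m-1-l}s^l,$$
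where $b_l=0$ for $l<m$ and
$$b_l(t)=\chi_1(t)\,\delta^{m-1-l}\big(p_l(t)c(t,t/\lambda)^l-C_l\big),\qquad m\le l\le m+2.$$
Here $\chi_1$ is a fixed cutoff, equal to $1$ on $[-2,2]$ and supported in $(-3,3)$. By (4), each $b_l$ has mean zero in the fast variable.

**Step 2. Producing the oscillating part with the loss.** Put $L=m+2$. The aim is to find $H=\sum_{i=1}^{L+1}g_i(q_i)$ such that
$$\partial_s^lH(t,0)=l!\,b_l(t),\qquad0\le l\le L.\tag{6}$$
Write $y_i(t)=g_i(q_i(t,0))$ for $|t|\le4$. The left side of (6) is $\sum_i\gamma_i^ly_i^{(l)}$ plus lower derivatives with fixed smooth coefficients. Differentiate the $l$th equation $L-l$ times and invert the Vandermonde matrix $(\gamma_i^l)$. Since $\delta^{m-1-l}\lambda^{l-L}=\delta^{-3}(\delta/\lambda)^{L-l}$, the result is
$$y^{(L)}+\sum_{j<L}A_j(t)y^{(j)}=\delta^{-3}\Theta_\lambda(t,t/\lambda).\tag{7}$$
The smooth matrices $A_j$ do not depend on $\lambda$. The function $\Theta_\lambda(t,\tau)$ vanishes for $|t|\ge3$ and is periodic with mean zero in $\tau$. Each of its derivatives is bounded uniformly in $\lambda$.

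Take the solution of (7) that vanishes near $t=-4$. Integrating back shows that it satisfies (6). It has the form
$$y(t)=\delta^{-3}\int_{-4}^t\mathcal G(t,u)\,\Theta_\lambda(u,u/\lambda)\,du,$$
where the Cauchy kernel $\mathcal G$ is $(t-u)^{L-1}$ times a fixed smooth matrix. Moreover,
$$y^{(j)}=O(\delta^{-3}\lambda^{L-j})\qquad\text{for every fixed }j\ge0.\tag{8}$$

Indeed, for $j<L$ the derivatives fall on $\mathcal G$. If $a(u,\tau)$ has mean zero in $\tau$, and $\tilde a$ is its mean-zero primitive in $\tau$, then
$$\int a(u,u/\lambda)\,du=\lambda\,\tilde a(u,u/\lambda)-\lambda\int(\partial_u\tilde a)(u,u/\lambda)\,du.$$
Apply this identity $L-j$ times, starting with $a=\partial_t^j\mathcal G(t,u)\Theta_\lambda(u,\tau)$. The first $L-1-j$ boundary terms vanish because of the factor $(t-u)^{L-1-j}$. This gives (8) for $j<L$. For $j\ge L$, it follows from (7) and its derivatives.

Multiply $y$ by a fixed cutoff, equal to $1$ on $[-3,3]$ and supported in $(-4,4)$. This defines smooth functions $g_i$, supported in $Q_i$, that obey the bounds (8), and (6) still holds for $|t|\le2$. By Taylor's formula, the remainder $R=H-\sum_lb_ls^l$ vanishes at $s=0$ and satisfies, on $S$,
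$$\partial_sR=O(\delta^{-3}\lambda^{-1}s^{m+2}),\qquad\partial_tR=O(\delta^{-3}\lambda^{-2}s^{m+3}).\tag{9}$$

**Step 3. The radial part.** Let $\chi$ be a smooth compactly supported function equal to $1$ on $[-1,1]$. Let $\Xi$ be smooth and non-decreasing, with $\Xi=0$ on $(-\infty,\nu/2]$ and $\Xi'=\Lambda$ on $[\nu,\infty)$. The constants $\nu\in(0,1)$ and $\Lambda>0$ will be chosen independently of $\lambda$. Put
$$\psi(s)=\Pi(s)\chi(s/\lambda)+\delta^{-3}\lambda^{m+2}\,\Xi(s/\lambda).$$
Using a fixed cutoff, write $\psi=g_0(q_0)$ on $B$, with $g_0$ supported in $Q_0$. Define
$$\tilde h=h+\sum_{i=0}^{L+1}g_i,\qquad\text{so that}\qquad\tilde F=F+H+\psi\ \text{ on }B.$$
Then
$$\|\tilde h-h\|_{C^k}=O(\delta^{-3}\lambda^{m+2-k})=O(\lambda).$$
Also $\tilde F=s^m\tilde E$ on $S$, with $\tilde E(t,0)=E(t,0)+\delta^{-1}p_m(t)c(t,t/\lambda)^m>0$. It remains to study the orbits of $\tilde h$ for small $\lambda$.

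**Step 4. Signs of the derivatives.** For $|t|\le2$ and $0<s\le\lambda$,
$$\tilde F=G+F+R+\delta^{-3}\lambda^{m+2}\,\Xi(s/\lambda).$$
Put $Z=\delta^{-1}s^{m-1}+\delta^{-3}s^{m+1}$, which is comparable to $\delta^{m-2}\sigma^{m-1}(1+\sigma^2)$. For some constant $c_1>0$, one has $\partial_sG\ge c_1Z$ on $\mathcal D$ and $\partial_sG\le-c_1Z$ on $\mathcal U$. Differentiating $G$ and using (9) gives
$$|\partial_tG|+|\partial_tR|+|\partial_sR|=O(Zs/\lambda),\qquad|\partial_tF|+|\partial_sF|=O(s^{m-1})=O(\delta Z),$$
with constants that do not depend on $\nu$ or $\Lambda$. The term containing $\Xi$ is independent of $t$ and non-decreasing in $s$. For small $\lambda$ it vanishes where $\sigma\le2$.

Hence, if $\nu$ is fixed small enough, then for all small $\lambda$ and $0<s\le\nu\lambda$,
$$\partial_s\tilde F>2|\partial_t\tilde F|\ \text{ on }\mathcal D,\qquad-\partial_s\tilde F>2|\partial_t\tilde F|\ \text{ on }\mathcal U.\tag{10}$$
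The first derivatives of $H+\Pi\chi(s/\lambda)$ are $O(\delta^{-3}\lambda^{m+1})$ throughout $S$. By (3), a large fixed $\Lambda$ therefore extends (10) to all $0<s\le s_1$.

On the band, $s$ is comparable to $\delta$, and the derivative in $t$ at fixed $\sigma$ is $\partial_t+O(\delta/\lambda)\partial_s$. By (9), both $\delta^{1-m}(F+R)$ and this derivative of it are $O(\delta/\lambda^2)=O(\lambda)$. So $\delta^{1-m}\tilde F$, as a function of $(t,\sigma)$, also satisfies (5). Together with (10), this shows that $\tilde F$ has no critical point with $|t|\le2$ and $0<s\le s_1$.

**Step 5. The orbits.** Since $h$ is of type $-$, each of its orbits from $\Delta$ enters $(-\frac32,-\frac12)\times(0,s_1)$. By compactness and continuity there is $s_2>0$ with the following property. For all small $\lambda$, each orbit of $\tilde h$ from $\Delta$ enters $(-\frac32,-\frac12)\times(s_2,s_1)$ without leaving $\operatorname{int}S$. At that moment $\sigma>1+\zeta$. Follow the path from there.

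Where $\sigma\le2$ and $|dt|\le|ds|$, the increment $\delta\,d\sigma=c\,ds+O(\delta/\lambda)\,dt$ has the sign of $ds$. By (2) and (10), the curves $\sigma=1\pm\zeta$ can thus only be crossed downwards, and $\mathcal U$ cannot be reached from above. By Lemma 2.2, the path cannot remain in a compact set without critical points.

*Above the band*, $s$ decreases and $t$ changes by at most $s_1$. So the path enters the band with $-1.6<t<-0.4$.

*In the band*, $\tilde F$ decreases, so (5) keeps $t>-1.85$. On any excursion into $t\ge1.1$, (2) and (10) allow $t$ to change only by $O(\delta)$, so $t<1.2$. The path must therefore leave through $\sigma=1-\zeta$. When it first reaches $\sigma=1$, it has $t>0.9$. By (5), it then leaves the band with $t>0.65$.

*Below the band*, $s$ decreases and $t$ changes by $O(\delta)$. The path never meets $s=0$, which consists of critical points. It has finite length, and its limit is critical. This limit is therefore a point $(t,0)$ with $\frac12<t<\frac32$.

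Thus $\tilde h$ is of type $+$. ∎

### Proof of Theorem 3.2

One may assume that there are exactly $n\ge2$ distinct data points. Write $J=\sum_if_i(q_i)$, where $f_i$ is $f$ times the multiplicity of $a_i$. Suppose that the orbit does not converge. Then $\Omega$ is a *continuum*, which here means a compact connected set with more than one point. Let $\Omega'$ be $\Omega$ without the data points.

Two classical results will be used.

- Each point of a continuum lies in arbitrarily small subcontinua [14, Chapter V]. In particular, if a $C^1$ function vanishes on a planar continuum and has nonzero gradient at one of its points, the continuum contains a $C^1$ arc near that point.
- The critical values of a $C^2$ function of two variables form a null set [15]. Such a function is therefore constant on any connected set of critical points.

**Step 1. All derivatives of $J$ of orders $1,\dots,2n-1$ vanish on $\Omega'$.** Otherwise, let $m\ge2$ be the least order of a derivative that is nonzero somewhere on $\Omega'$. Some derivative of order $m-1$ vanishes on $\Omega'$ and has nonzero gradient at one of its points. So $\Omega'$ contains an arc on which $D^mJ\ne0$. In suitable Cartesian coordinates, a piece of it is a $C^1$ graph $v=g(u)$.

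Differentiating the derivatives of order $m-1$ along the arc shows that, on the arc, every derivative of order $m$ is a multiple of $\partial_v^mJ$. Hence $\partial_v^mJ\neq0$ there. Near an interior point of the arc, Taylor's formula makes $|J-J_\infty|$ comparable to $|v-g(u)|^m$ and $|\partial_vJ|$ comparable to $|v-g(u)|^{m-1}$. Lemma 2.2(ii) gives a contradiction.

**Step 2. There is a continuum $C\subset\Omega'$ such that, for each $i$, either $q_i$ is constant on $C$ or $f_i$ is analytic near $q_i(C)$.** Call a line through two data points a *data line*.

*Case A: $\Omega$ is not contained in the union of the data lines.* Take an open square that avoids these lines and contains a continuum $C\subset\Omega$. On the square define the $C^2$ vector function
$$U=\big(f_i^{(l)}(q_i)\big)_{i,\ 0\le l\le n-2}.$$
The derivative $D^{n-1}J$ equals $\sum_if_i^{(n-1)}(q_i)(dq_i)^{n-1}$ plus terms linear in $U$ with polynomial coefficients. The $dq_i$ are pairwise independent, so their $(n-1)$th powers form a basis of the binary forms of that degree. Solving for the $f_i^{(n-1)}(q_i)$ gives
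$$\partial_jU=A_jU+E_j,\qquad j=1,2.$$
The matrices $A_j$ are analytic. The terms $E_j$ are linear in $D^{n-1}J$, so by Step 1 they vanish on $C$ together with their gradients. Equality of mixed derivatives yields
$$RU=0\ \text{ on }C,\qquad R=\partial_1A_2-\partial_2A_1+A_2A_1-A_1A_2.$$

For an analytic row vector $\omega$, put $\nabla_j\omega=\partial_j\omega+\omega A_j$. Then $\partial_j(\omega U)=(\nabla_j\omega)U$ on $C$. Let $\mathcal R$ consist of the rows of $R$ and all their iterated images under $\nabla_1$ and $\nabla_2$.

Suppose first that $\omega U\not\equiv0$ on $C$ for some $\omega\in\mathcal R$. Considering a shortest such iterate, one finds $\omega\in\mathcal R$ such that $\omega U$ vanishes on $C$ but its gradient does not vanish identically there. Hence $C$ contains an arc that can be parametrized so that
$$x'=\big(-(\nabla_2\omega)U,\ (\nabla_1\omega)U\big),\qquad U'=\big(-(\nabla_2\omega)U\big)A_1U+\big((\nabla_1\omega)U\big)A_2U.$$
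This is an analytic differential equation, so $x$ and $U$ are analytic in the parameter. On a suitable subarc, each $q_i$ is either constant or has nonzero derivative. In the latter case $f_i$ is analytic, because $f_i(q_i)$ is a component of $U$.

Suppose now that $\omega U=0$ on $C$ for all $\omega\in\mathcal R$. For each $p\in C$, the system $\partial_jV=A_jV$ then has an analytic solution on the square with $V(p)=U(p)$. To construct it, solve the first equation on the horizontal line through $p$, and then the second on all vertical lines. Since
$$\partial_1^a\partial_2^b(RV)(p)=(\nabla_1^a\nabla_2^bR)\,U(p)=0$$
for all $a,b$, one has $RV\equiv0$. Therefore $Y=\partial_1V-A_1V$ satisfies $\partial_2Y=A_2Y$. It vanishes on the horizontal line, and hence everywhere.

Let the columns of $\Phi$ be a basis of the solutions of this system. They are independent at every point, so $\Phi$ has an analytic left inverse $\Phi^+$. Put $c=\Phi^+U$. On $C$ one has $U=\Phi c$ and
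$$\partial_jc=(\partial_j\Phi^+)\Phi c+\Phi^+(\partial_j\Phi)c=0.$$
Thus $c$ is constant on $C$, and $U$ agrees on $C$ with a single solution $V$. (If $V=0$ is the only solution, this is immediate.)

The component of $V$ corresponding to $f_i(q_i)$ has gradient parallel to $\nabla q_i$, so it is locally an analytic function of $q_i$. After shrinking $C$, each $f_i$ is therefore analytic in the interior of $q_i(C)$. For each $i$ in turn, if $q_i$ is not constant on $C$, replace $C$ by a subcontinuum that $q_i$ maps into this interior. This proves the claim in Case A.

*Case B: $\Omega$ is contained in the union of the data lines.* Then $\Omega'$ contains a segment of one data line that meets no other. Take this line as the axis $v=0$, and write $a_i=(u_i,v_i)$. Shorten the segment so that $u\ne u_i$ on it for all $i$. Put $I=\{i:v_i=0\}$, $r=|I|$ and $y_i(u)=f_i(q_i(u,0))$.

Up to lower derivatives of $y_i$ with analytic coefficients, the contribution of $a_i$ to $\partial_v^lJ(u,0)$ is
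$$\Big(\frac{-v_i}{u-u_i}\Big)^ly_i^{(l)}\quad(i\notin I),\qquad\qquad\frac{(2j)!}{j!}\,\frac{y_i^{(j)}}{(2(u-u_i))^j}\quad(i\in I,\ l=2j).$$
It is zero for $i\in I$ and odd $l$. The numbers $v_i/(u-u_i)$, $i\notin I$, are distinct and nonzero. So are the numbers $1/(u-u_i)$, $i\in I$.

By Step 1, $\partial_u^{r-j}\partial_v^{2j}J=0$ on the segment for $0\le j<r$. This Vandermonde system expresses the $y_i^{(r)}$, $i\in I$, through their lower derivatives and the derivatives of order at most $2r-1$ of the other $y_i$.

If $r<n$, put $d=r+n-1\le2n-2$ and use also the equations $\partial_u^{d-l}\partial_v^lJ=0$ for $2r\le l\le d$. They express the $y_i^{(d)}$, $i\notin I$, through their lower derivatives and the derivatives of order at most $d-r$ of the $y_i$, $i\in I$. The latter can be reduced to orders below $r$ by differentiating the first system at most $d-2r$ times. This introduces only derivatives of order at most $d-1$ for $i\notin I$.

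The $y_i$ thus solve a linear differential system in normal form with analytic coefficients. They are analytic, and so are the $f_i$ on the corresponding ranges. A subsegment serves as $C$.

**Step 3. The objective is radial near a point of $\Omega$.** Fix $p\in C$. By Lemma 2.2(ii), $J$ is not analytic near $p$, so some $q_i$ is constant on $C$. This happens for only one index, because circles with different centers share at most two points. After relabeling and a similarity, $C$ is an arc of the unit circle in $\mathbb C$ and $a_0=0$. The functions $f_1,\dots,f_M$, where $M=n-1$, are analytic near the values $q_i(p)$. It will be shown that they are polynomials there.

In the complex coordinate $z$, one has $\partial_{\bar z}^bJ=\sum_i(z-a_i)^bf_i^{(b)}(q_i)$. On the unit circle $q_0=1$, and $q_i$ coincides with the rational function
$$\hat q_i(z)=1+|a_i|^2-\bar a_iz-a_i/z.$$
Put $y_i=f_i\circ\hat q_i$ and $D_i=(\hat q_i')^{-1}\,d/dz$. By Step 1 and the identity theorem, for complex $z$ near $p$,
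$$\sum_{i=1}^M(1-a_i/z)^b\,D_i^by_i\quad\text{is constant},\qquad0\le b\le2M-1.\tag{11}$$

Write $\vartheta=z\,d/dz$ and $(\vartheta)_j=\vartheta(\vartheta-1)\cdots(\vartheta-j+1)$. Call an operator in $\vartheta$ *small* if its coefficients are rational and vanish at infinity. Then $z^jD_i^j$ differs from $(-\bar a_i)^{-j}(\vartheta)_j$ by a small operator of order at most $j$.

Fix $e\in\{0,M\}$ and put $g_i=D_i^ey_i$. For $1\le j\le M$, differentiate (11) with $b=e+j-1$ and multiply by $z^j$. This gives
$$\sum_i(-\bar a_i)^{1-j}(\vartheta)_j\,g_i=\mathcal E_jg,$$
with $\mathcal E_j$ small of order at most $j$. Apply $(\vartheta-j)\cdots(\vartheta-M+1)$, and invert the Vandermonde matrix formed from the distinct numbers $-1/\bar a_i$. The result is $(\vartheta)_Mg=\mathcal Eg$, with $\mathcal E$ small of order at most $M$.

Solving for $\vartheta^Mg$ shows that $Y_e=(g,\vartheta g,\dots,\vartheta^{M-1}g)$ satisfies
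$$\vartheta Y_e=\mathcal A_e(z)Y_e.$$
Here $\mathcal A_e$ is rational, and $\mathcal A_e(\infty)$ is diagonalizable with eigenvalues $0,\dots,M-1$.

The system for $e=0$ continues the $y_i$ analytically, avoiding finitely many poles, to a ray $[z_0,\infty)$. All the identities above persist there. Use a Hermitian norm in which $\mathcal A_e(\infty)$ is diagonal. For large real $z$, unless $Y_e\equiv0$,
$$-\tfrac14\le\vartheta\log|Y_e|\le M-\tfrac34.\tag{12}$$
The upper bound for $e=0$, together with the system, shows that all $\vartheta$-derivatives of the $y_i$ are $O(z^{M-3/4})$. Since $D_i^M$ carries the factor $z^{-M}$, it follows that $Y_M=O(z^{-3/4})$. The lower bound in (12) then forces $Y_M\equiv0$. Hence $f_i^{(M)}=0$ near $q_i(p)$ for $1\le i\le M$.

Near $p$, the angular derivative of $J$ about $a_0$ is therefore a polynomial of degree at most $2M-2$. By Step 1 it vanishes at $p$ with all its derivatives up to that order. So it is identically zero, and $J$ depends only on $|z|$ near $p$.

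**Step 4. Conclusion.** Take a closed polar box around $p$ on which $J$ is radial, small enough not to contain $\Omega$. The orbit comes arbitrarily close to $p$ and leaves the box infinitely often. Inside the box it moves along rays, with steps tending to $0$. Consequently $\Omega$ contains a radial segment issuing from $p$.

The gradient of $J$ vanishes on this segment. By radial symmetry, it vanishes on an open set that meets $\Omega$. Some iterate lies in that set, and the orbit is constant from then on. This contradiction completes the proof. ∎
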